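# Fair Coordination by Correlation: Mixed Equilibria on Identical Machines Have Twins of Low Expected Makespan

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted jobs choose among $m$ identical machines, and each job pays the load of its machine. A fair pure equilibrium need not exist, while a mixed equilibrium can have an expected makespan $\Theta(\log m/\log\log m)$ times the optimum. We show that this loss can be removed without changing what any single job or machine experiences. Every mixed equilibrium has a *twin* whose expected makespan is within a constant factor of the optimum. A twin is a correlated equilibrium in which the action of any one job and the set of jobs on any one machine have exactly their original joint distribution. The factor tends to $1$, uniformly in $m$, as the largest job becomes small relative to the optimum.

This is an existence result. It rests on a variant of the Lovász Local Lemma in which the bad events keep their probabilities but are confined to one rare event. For the uniform equilibrium we give an efficiently samplable twin with factor $4+\frac1{m(m-1)}$, which is fair ex ante for every attitude to risk. For risk-neutral jobs, we place the price of fair and credible lotteries between $2-\frac1m$ and $\frac52-\frac1m$. The main theorem fails if pairs of machines must keep their joint distribution, and it fails for machines of different speeds.

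## 1 Introduction

In selfish load balancing, each of $n$ players places a weighted task on one of $m$ identical resources and pays the total weight on that resource. The system is judged by its largest load, the makespan. Lee, Bullinger, Abate and Wooldridge [18] ask for outcomes that are also *credible*, so that nobody wants to deviate, and *fair*, so that, for instance, lighter players pay less. They find that single assignments often cannot meet both demands, and they ask what fair coordination costs in efficiency.

Randomizing over pure equilibria does not resolve the conflict. With weights $(3,2,2)$ and two resources, every pure equilibrium charges $3$ to the heavy player and $4$ to the light ones. Independent uniform choices do resolve it: they form an equilibrium, equal players are treated equally, and heavier players pay more. But with $m$ unit tasks their expected makespan is $\Theta(\log m/\log\log m)$, against an optimum of $1$.

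No individual suffers much from this inefficiency, since each player's expected cost is below $2$. The makespan is large because different resources are overloaded in different outcomes. Suppose that a mediator instead draws one number $K$, distributed as a player's cost, and packs all players into random groups of size $K$. Divisibility aside, every player faces the same distribution of costs as before. Yet the makespan is now $K$, whose mean is below $2$.

We prove that overloads can be synchronized in this way, exactly, for all weights and all mixed strategies. Thus the classical gap between pure and mixed equilibria on identical machines is caused, up to a constant factor, by correlations that affect no player's costs or incentives.

### 1.1 Related Literature

Koutsoupias and Papadimitriou [16] introduced the makespan analysis of mixed equilibria. On identical resources the price of anarchy is $\Theta(\log m/\log\log m)$ for mixed equilibria [7, 15] and below $2$ for pure ones [23]. Correlated equilibria are due to Aumann [4]. Work on the value of correlation [3] improves welfare by changing the players' payoffs, whereas we keep their entire distribution.

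Our fairness notions are ex-ante versions of those in [18]; see [5] for ex-ante fairness in fair division. Lee, Abate and Wooldridge [17] coordinate unweighted players by splitting them into independent coalitions. Our explicit lotteries also use coalitions, but need private recommendations within them.

The closest technical results concern rounding. Shmoys–Tardos rounding [22] keeps each task's marginal distribution and adds at most the largest weight to each load. Dependent rounding [12] gives negative correlation at each resource. Bansal [6] combines additive error proportional to the largest weight with Bernstein-type concentration. Distributions arising from the Local Lemma [9] are close to independent on small sets of variables [13, 14]. All of these methods exclude overloads, so they necessarily change the distribution of a resource's users. A twin must keep all $n$ players independent at each resource, and so must give every overload its original probability.

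Our proof borrows bit-by-bit rounding [20], iterated use of the Local Lemma [10, 19], and expansion over connected sets [21]. Cancelling Fourier coefficients by mixing in other distributions is an idea of Alon, Goldreich and Mansour [1]. There the cost is a sum over all coefficients. We make the corrections in parallel, at a cost independent of the number of resources.

### 1.2 Our Contribution

We address three questions. Table 1 collects the answers.

- **Efficiency.** Can a mixed equilibrium be made efficient without affecting any player? On identical resources it can, up to a constant factor in expected makespan (Theorem 5 and Corollary 6).
- **Fairness.** What do fair and credible lotteries cost? They cost a small constant factor, and can be sampled efficiently (Theorems 10–12).
- **Limits.** Can one preserve more, or allow different speeds? Neither pairs of resources nor different speeds can be accommodated (Theorem 13).

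| Requirement on the lottery | Worst-case ratio of best expected makespan to optimum | Result |
|---|---|---|
| Twin of a given mixed equilibrium | $1+O(\sqrt\alpha\ln\frac2\alpha)=O(1)$ | Corollary 6 |
| Robustly fair and credible | between $2-\frac1m$ and $4+\frac1{m(m-1)}$ | Theorems 10, 12 |
| Fair and credible | between $2-\frac1m$ and $\frac52-\frac1m$ | Theorems 11, 12 |
| Pairs of resources keep their equilibrium distribution | $\Omega(\log m/\log\log m)$ | Theorem 13 |
| Twin of an equilibrium, different speeds | $\Omega(\log m/\log\log m)$ | Theorem 13 |

*Table 1. Players pay the load of their resource. The parameter $\alpha\le1$ is the largest weight divided by the optimal makespan. Resources are identical except in the last row.*

Section 2 gives the definitions, Section 3 the positive results, and Section 4 the negative ones. Section 5 concludes. All proofs are in Appendix A.

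## 2 Preliminaries

### 2.1 Notation

The players $[n]$ have weights $w_i>0$, with sum $W$ and maximum $w$. There are $m\ge2$ identical resources. For an assignment $\mathbf a\in[m]^n$, the users of resource $x$ are $S_x=\{i:a_i=x\}$, and its load is $v_x=\sum_{i\in S_x}w_i$. The makespan is $c(\mathbf a)=\max_xv_x$. Its minimum satisfies $\mathrm{OPT}\ge\max(w,W/m)$.

A *lottery* is a distribution over assignments. A *profile* $p=(p_{ix})$ gives each player $i$ a probability vector over the resources. It induces the lottery $P_p$ in which players choose independently, with expected loads $\ell_x(p)=\sum_iw_ip_{ix}$. The *uniform profile* has $p_{ix}=1/m$.

### 2.2 Problem Definition

**Definition 1 (Twin).** A lottery is a *twin* of $p$ if, for every player $i$ and every resource $y$, the pair $(a_i,S_y)$ has the same distribution as under $P_p$.

> **Problem:** Twin-Makespan
> **Input:** Weights, a number of resources, and a profile $p$.
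> **Task:** Find a twin of $p$ with small expected makespan.

If the sets $S_y$ could be coupled freely, we could draw all loads from a common quantile. The difficulty is that these sets must partition the players, and that $S_y\setminus\{i\}$ must stay independent of $a_i$.

### 2.3 Properties and Their Relations

Let $f_i(x,S)$ be the cost of player $i$ on resource $x$ when its users are $S\ni i$. Unless stated otherwise, we use the *standard cost* $\sum_{j\in S}w_j$.

**Definition 2 (Properties).** A lottery has the following properties if the conditions hold for all players $i\ne j$ and all resources $x,y$.

- **Credibility ($Cr$):** $\mathbb E\big[\mathbf 1_{a_i=x}\,f_i(x,S_x)\big]\le\mathbb E\big[\mathbf 1_{a_i=x}\,f_i(y,S_y\cup\{i\})\big]$.
- **Equality ($Eq$):** $w_i=w_j\implies\mathbb E\,v_{a_i}=\mathbb E\,v_{a_j}$.
- **Strong monotonicity ($SM$):** $w_i<w_j\implies\mathbb E\,v_{a_i}<\mathbb E\,v_{a_j}$.
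- **Ordered envy-freeness ($OE$):** $w_i\le w_j\implies\mathbb E\big[\mathbf 1_{a_i\ne a_j}(v_{a_i}-w_i)\big]\le\mathbb E\big[\mathbf 1_{a_i\ne a_j}(v_{a_j}-w_j)\big]$.

A lottery is *fair* if it satisfies $Eq$, $SM$ and $OE$. It is *robustly fair* if these conditions still hold when any strictly increasing function $\Phi$ is applied to the compared quantities $v_{a_i}$, $v_{a_j}$, $v_{a_i}-w_i$ and $v_{a_j}-w_j$.

For a single assignment, the four properties are those of [18]. A credible lottery is a correlated equilibrium: a mediator draws $\mathbf a$ and tells each player only their own resource. A profile $p$ is a mixed equilibrium exactly when $P_p$ is credible.

**Proposition 3 (Relations).**

1. For arbitrary costs $f_i$, a twin of $p$ gives every player the same cost distribution as $P_p$. It is credible if and only if $p$ is a mixed equilibrium.
2. Every twin of the uniform profile is robustly fair. It is credible whenever the costs $f_i(x,S)$ do not depend on $x$.
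3. If $(a_i,a_j)$ is uniform on $[m]^2$ for all $i\neq j$, then the lottery is fair, and it is credible for the standard cost.

## 3 Attainable Guarantees

We first treat arbitrary profiles by reducing to a problem about signs on the edges of a graph. We then give two explicit fair lotteries.

### 3.1 Twins of Arbitrary Profiles

For a loopless multigraph $(V,E)$, let $E_x$ denote the edges at vertex $x$. The following notion plays the role of a twin for independent fair coins.

**Definition 4 (Local uniformity).** A random vector $s\in\{\pm1\}^E$ is *locally uniform* if its restriction to $E_x\cup\{e\}$ is uniform for every vertex $x$ and every edge $e$.

We build twins from such vectors, and obtain our main result.

**Theorem 5.** There is an absolute constant $C$ with the following property. Let $p$ be any profile on identical resources, and let $T\ge\max(w,\max_x\ell_x(p))$. Then $p$ has a twin with
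$$\mathbb E\Big[\max_x|v_x-\ell_x(p)|\Big]\le C\sqrt{Tw}\,\ln\frac{2T}{w}.$$
In particular, its expected makespan is $O(T)$.

The bound depends on neither $m$ nor $n$. A single load can already have standard deviation of order $\sqrt{Tw}$. We have not optimized $C$, and we claim no efficient sampler for this twin.

**Corollary 6.** For the standard cost on identical resources, every mixed equilibrium has a twin that is a correlated equilibrium, gives every player their original cost distribution, and has expected makespan at most
$$\Big(1+O\big(\sqrt\alpha\,\ln\tfrac2\alpha\big)\Big)\mathrm{OPT}=O(\mathrm{OPT}),\qquad\text{where }\alpha=w/\mathrm{OPT}.$$

### 3.2 Synchronizing Overloads

To prove Theorem 5, we round $p$ one binary digit at a time. In each step, a player pairs up the resources at which their last digit is $1$. For each pair, a coin decides which entry is rounded up and which down. The pairs form a multigraph on the resources. A locally uniform choice of coins is indistinguishable from independent coins for the purposes of Definition 1.

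We therefore need locally uniform coins that are usually balanced at all vertices at once. The next lemma is the heart of the paper.

**Lemma 7 (Synchronization).** Let $(V,E)$ be a finite simple graph with degrees at most an integer $\Delta\ge32$. For each vertex $x$, let $B_x$ be an event that depends only on the signs of $E_x$, is invariant under negating them all, and has probability at most $\Delta^{-18}$ under uniform signs. Then there is a locally uniform distribution under which
$$\Pr[\text{some }B_x\text{ occurs}]\le1/\Delta.$$

Each $B_x$ keeps its exact probability, and the number of vertices is unrestricted. The proof first conditions on avoiding all the events. It splits the resulting bias into small local pieces. It then cancels all pieces within an exceptional event of probability at most $1/\Delta$, in which distant pieces are cancelled simultaneously.

Grouping parallel edges gives the form that we use.

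**Lemma 8 (Balanced signs).** Let $(V,E)$ be a finite loopless multigraph with degrees at most a real number $\Delta\ge32$. Let $b_{xe}\in[-1,1]$ for $e\in E_x$. Then some locally uniform $s$ satisfies
$$\mathbb E\Big[\max_x\Big|\sum_{e\in E_x}b_{xe}s_e\Big|\Big]\le20\sqrt\Delta\,\ln\Delta.$$

### 3.3 Robust Fairness

By Proposition 3, any twin of the uniform profile is robustly fair and credible. For this profile, symmetry allows an explicit construction. Let $\beta_k=\binom mk m^{-k}(1-\frac1m)^{m-k}$, and set
$$\pi_k=\frac{m\beta_k}{\lfloor m/k\rfloor}\quad(2\le k\le m),\qquad\pi_1=1-\sum_{k=2}^m\pi_k.$$

> **Algorithm 1**
> 1. Sort the players by non-increasing weight. Add dummies of weight $0$ until $m$ divides $n$.
> 2. Cut the list into coalitions of $m$ consecutive players.
> 3. Independently in each coalition, draw $K$ with $\Pr[K=k]=\pi_k$. Split the coalition uniformly at random into $\lfloor m/K\rfloor$ parts of size $K$ and $m\bmod K$ singletons. Send the parts to distinct, uniformly random resources.

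**Theorem 9.** Algorithm 1 is well defined and samples a twin of the uniform profile in expected time polynomial in $m$ and the input size.

**Theorem 10.** The lottery of Algorithm 1 is robustly fair and credible. Its expected makespan is at most $\big(4+\frac1{m(m-1)}\big)\mathrm{OPT}$.

The algorithm uses the weights only to order the players, and it produces a twin of the uniform profile for every order. Suppose that weights are reported, loads are determined by the true weights, and the others follow their recommendations. Then no player gains by misreporting, even when also disobeying the mediator.

### 3.4 Fairness in Expectation

If only expected costs matter, Proposition 3(3) leaves more freedom.

> **Algorithm 2**
> 1. Sort the players by non-increasing weight. Draw $L\ge0$ with $\Pr[L=l]=(1-\frac1m)m^{-l}$.
> 2. Cut the list into blocks of $m^L$ consecutive players. Cut the list of blocks into coalitions of $m$ consecutive blocks. The last block and the last coalition may be smaller.
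> 3. Independently in each coalition, send the blocks to distinct, uniformly random resources.

**Theorem 11.** The lottery of Algorithm 2 is fair, and it is credible for the standard cost. Its expected makespan is at most $\big(\frac52-\frac1m\big)\mathrm{OPT}$.

## 4 Unattainable Guarantees

Some loss is unavoidable for fair lotteries. A heavy player who is left alone on a resource is envied, so that player must expect to share it with a nearly average load.

**Theorem 12.** For every $m\ge2$ and $\varepsilon>0$, there is an instance in which every lottery satisfying $OE$ has expected makespan at least $(2-\frac1m-\varepsilon)\mathrm{OPT}$.

Theorem 5 also resists four natural strengthenings. In part 4 below, costs and makespan are measured by load divided by speed.

**Theorem 13.**

1. There are profiles with $T/w$ arbitrarily large for which every twin has expected makespan $T+\Omega(\sqrt{Tw})$, where $T=\max_x\ell_x(p)$.
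2. Every twin of the uniform profile has makespan $W$ with positive probability.
3. Take $m$ unit players. Every lottery in which each pair $(S_x,S_y)$ is distributed as under the uniform profile has expected makespan $\Omega(\log m/\log\log m)\cdot\mathrm{OPT}$.
4. With $m-1$ resources of speed $1$ and one faster resource, there is an instance and a mixed equilibrium all of whose twins have expected makespan $\Omega(\log m/\log\log m)\cdot\mathrm{OPT}$.

## 5 Conclusion

On identical machines, a mediator can reproduce every player's costs and incentives from a mixed equilibrium while keeping the expected makespan within a constant factor of the optimum. Applied to the uniform equilibrium, this reconciles credibility with ex-ante fairness at a constant price.

Three questions remain. Can the logarithm in Theorem 5 be removed, matching Theorem 13(1)? Can such a twin be sampled in polynomial time for every profile? Is the price of fair and credible lotteries exactly $2-\frac1m$?

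## A Deferred Proofs

### A.1 Relations Between Properties

**Proof of Proposition 3.** (1) A twin preserves the expectation of every function of $(a_i,S_y)$. Both sides of $Cr$ have this form. So does the probability that $a_i=x$ and $f_i(x,S_x)$ takes a given value.

(2) Each expectation in the fairness conditions is a sum over $x$ of expectations of functions of $S_x$. For example,
$$\mathbf 1_{a_i\ne a_j}\Phi(v_{a_i}-w_i)=\sum_x\mathbf 1_{i\in S_x,\,j\notin S_x}\Phi(v_x-w_i).$$
We may therefore compute with independent uniform choices.

Let $\xi$ and $(\xi_k)$ be independent Bernoulli variables of mean $1/m$, and let $R=\sum_{k\ne i,j}w_k\xi_k$. Then $v_{a_i}$ is distributed as $w_i+w_j\xi+R$, and $v_{a_j}$ as $w_j+w_i\xi+R$. The second expression exceeds the first by $(w_j-w_i)(1-\xi)$, which gives $Eq$ and $SM$ for every $\Phi$. Both sides of $OE$ equal $(1-\frac1m)\mathbb E\,\Phi(R)$.

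Finally, $S_y\setminus\{i\}$ is independent of $a_i$ and has the same distribution for every $y$. Hence $Cr$ holds with equality.

(3) Given $a_i=x$, the expected weight of the other players on any resource is $(W-w_i)/m$. This gives $Cr$. It also gives $\mathbb E\,v_{a_i}=W/m+(1-\frac1m)w_i$, and hence $Eq$ and $SM$. The two sides of $OE$ differ by $\mathbb E\sum_{k\ne i,j}w_k(\mathbf 1_{a_k=a_i}-\mathbf 1_{a_k=a_j})=0$. ∎

### A.2 Synchronization and Twins

We use three standard facts about events determined by independent variables.

- **Local Lemma** ([9]; see the proof of Lemma 5.1.1 in [2]). Suppose each event has probability at most $q$ and shares variables with at most $\Delta$ others, where $4q\Delta\le1$. Then with positive probability none occurs. Moreover, each event has probability at most $2q$ conditional on avoiding any set of the others.
- **Finner's inequality** [11]. If each variable affects at most two of $B_1,\dots,B_k$, then $\Pr[\bigcap_jB_j]\le\prod_j\Pr[B_j]^{1/2}$.
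- **Hoeffding's inequality.** For uniform signs, $\Pr\big[|\sum_eb_es_e|>t\|b\|_2\big]\le2\exp(-t^2/2)$.

**Proof of Lemma 7.** Put $q=\Delta^{-18}$ and $\varepsilon=\Delta^{-5}$. Expectations and densities refer to uniform signs. For $A\subseteq E$, write $\chi_A=\prod_{e\in A}s_e$ and $\hat h(A)=\mathbb E[h\chi_A]$. Let
$$\mathcal A=\{A\ne\emptyset:\ |A\setminus E_x|\le1\text{ for some }x\}.$$
A density is locally uniform exactly when its Fourier coefficients vanish on $\mathcal A$.

*Step 1: avoiding all events.* For $Y\subseteq V$, let $Z(Y)$ be the probability that no $B_y$ with $y\in Y$ occurs. For $K\subseteq V$, let $N[K]$ consist of $K$ and its neighbours. Adding the vertices of $N[K]$ one at a time, the Local Lemma gives
$$\frac{Z(V\setminus N[K])}{Z(V)}\le(1-2q)^{-(\Delta+1)|K|}\le(1+\varepsilon)^{|K|}.\tag{1}$$

Let $\varphi=\prod_y(1-\mathbf 1_{B_y})/Z(V)$ be the density conditioned on avoiding all events. Since $\varphi(-s)=\varphi(s)$, we have $\hat\varphi(A)=0$ whenever $|A|$ is odd. For a vertex $x$ and an edge $e\notin E_x$, define
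$$g_x=\mathbb E[\varphi\mid s_{E_x}]=\sum_{A\subseteq E_x}\hat\varphi(A)\chi_A,\qquad g_{x,e}=\mathbb E[\varphi s_e\mid s_{E_x}]=\sum_{A\subseteq E_x}\hat\varphi(A\cup\{e\})\chi_A.$$
The events of vertices outside $N[\{x\}]$ do not involve $E_x$. Dropping the other factors of $\varphi$ and using (1) gives
$$g_x\le1+\varepsilon\quad\text{pointwise}.\tag{2}$$

*Step 2: correlations are summable.* Let $d_{x,e}=\max|g_{x,e}|$. We claim that
$$\sum_{e\notin E_x}d_{x,e}\le\varepsilon\ \text{ for each }x,\qquad\sum_{x:\,e\notin E_x}d_{x,e}\le\varepsilon\ \text{ for each }e.\tag{3}$$

Fix the signs of $E_x$. If $B_x$ occurs, then $g_{x,e}=0$. Otherwise, expanding the product gives
$$Z(V)\,g_{x,e}=\sum_{Y\subseteq V\setminus\{x\}}(-1)^{|Y|}\,\mathbb E\Big[s_e\prod_{y\in Y}\mathbf 1_{B_y}\ \Big|\ s_{E_x}\Big].$$
For each $Y$, let $K$ be the component of $x$ in the subgraph induced by $Y\cup\{x\}$. Then $Y\setminus K\subseteq V\setminus N[K]$.

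Suppose that $e$ has no endpoint in $K$. Negate all edges with no endpoint in $K$. This fixes every sign at a vertex of $K$ and negates every sign at a vertex of $Y\setminus K$. All the indicators are unchanged while $s_e$ is negated, so the term is zero.

Group the remaining terms by $K$. For fixed $K$, the set $Y\setminus K$ ranges over all subsets of $V\setminus N[K]$. The events of these vertices involve no edge that touches $K$, so summing over these subsets produces the factor $Z(V\setminus N[K])$.

Since the graph is simple, conditioning on $s_{E_x}$ fixes at most one sign at each $y\ne x$. Thus $B_y$ has conditional probability at most $2q$. Finner's inequality and (1) now give
$$d_{x,e}\le\sum_K2^{|K|}(2q)^{(|K|-1)/2},$$
where $K$ ranges over the connected sets containing $x$ and an endpoint of $e$. Such sets have at least two vertices.

At most $\Delta^{2(k-1)}$ connected sets of size $k$ contain a given vertex, since each is traced by a walk around a spanning tree. For fixed $x$, each such set touches at most $k\Delta$ edges. For fixed $e$, there are two choices of endpoint and at most $k$ choices of $x\in K$. Using $k2^k\le8^{k-1}$ for $k\ge2$, both sums in (3) are at most
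$$\sum_{k\ge2}k\Delta\,2^k\Delta^{2(k-1)}(2q)^{(k-1)/2}\le\Delta\sum_{r\ge1}(12\Delta^{-7})^r\le24\Delta^{-6}\le\varepsilon.$$
This proves (3).

For $e'\in E_x$ and $e\notin E_x$, we have
$$|\hat\varphi(\{e,e'\})|=|\mathbb E[s_{e'}g_{x,e}]|\le d_{x,e}.\tag{4}$$
Every edge $e\ne e'$ misses at least one endpoint of $e'$. Hence (3) and (4) give
$$\sum_{e\ne e'}|\hat\varphi(\{e,e'\})|\le2\varepsilon\quad\text{for each }e'.\tag{5}$$

*Step 3: splitting the bias into pieces.* A *piece* $\gamma$ consists of a function $h_\gamma$, a *domain* of edges on which it depends, and a *height* $\nu_\gamma$ with $h_\gamma\le\nu_\gamma$ pointwise. We use three kinds.

| Domain | Function $h_\gamma$ | Height $\nu_\gamma$ |
|---|---|---|
| $\{e,e'\}$ with $e\ne e'$ | $\hat\varphi(\{e,e'\})\,s_es_{e'}$ | $\lvert\hat\varphi(\{e,e'\})\rvert$ |
| $E_x$ | $g_x-1-\sum_{\{e,e'\}\subseteq E_x}\hat\varphi(\{e,e'\})\,s_es_{e'}$ | $2\Delta\varepsilon$ |
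| $E_x\cup\{e\}$ with $e\notin E_x$ | $s_e\big(g_{x,e}-\sum_{e'\in E_x}\hat\varphi(\{e,e'\})\,s_{e'}\big)$ | $2\Delta d_{x,e}$ |

The second height is valid by (2) and (5), and the third by (4). Pieces of the last two kinds contain only characters $\chi_A$ with $|A|\ge4$.

If $A\in\mathcal A$ and $|A|\ge4$, then the vertex $x$ with $|A\setminus E_x|\le1$ is unique, because two such vertices would share two edges. So every even set in $\mathcal A$ is accounted for in exactly one piece, and
$$\sum_\gamma\hat h_\gamma(A)=\hat\varphi(A)\quad\text{for all }A\in\mathcal A.\tag{6}$$
Discard the pieces that are identically zero. The others have mean zero and hence positive height.

By (3) and (5), the pieces whose domain contains a given edge have total height at most
$$2\varepsilon+2\cdot2\Delta\varepsilon+(2\cdot2\Delta\varepsilon+2\Delta\varepsilon)\le11\Delta\varepsilon.$$
Say that two pieces *conflict* if some vertex is incident with both domains. A domain touches at most $\Delta+3$ vertices, and these meet at most $\Delta(\Delta+3)$ edges. So a piece and all pieces in conflict with it have total height at most
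$$11\Delta^2(\Delta+3)\,\varepsilon\le\eta:=1/\Delta.$$

*Step 4: cancelling the pieces in parallel.* Go through the pieces in any order. Give each a finite union of intervals $I_\gamma\subseteq[0,\eta]$ of total length $\nu_\gamma$, disjoint from those of the earlier pieces in conflict with it. The last bound guarantees enough room. For $t\in[0,\eta]$, put
$$\psi_t=\prod_{\gamma:\,t\in I_\gamma}\big(1-h_\gamma/\nu_\gamma\big).$$
The factors are nonnegative, have mean one, and have disjoint domains. Thus $\psi_t$ is a probability density.

Expand this product. A term involving two or more pieces contains only characters $\chi_A$ in which $A$ has at least two edges from each of two non-conflicting domains. If $|A\setminus E_x|\le1$, both domains would touch $x$, which is impossible. Hence for $A\in\mathcal A$,
$$\hat\psi_t(A)=-\sum_{\gamma:\,t\in I_\gamma}\hat h_\gamma(A)/\nu_\gamma.$$
By (6), $\int_0^\eta\hat\psi_t(A)\,dt=-\hat\varphi(A)$. Therefore the probability density
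$$\frac1{1+\eta}\Big(\varphi+\int_0^\eta\psi_t\,dt\Big)$$
is locally uniform. No event $B_x$ occurs under $\varphi$, so some event occurs with probability at most $\eta$. ∎

**Proof of Lemma 8.** It suffices to prove the bound $17\sqrt\Delta\ln\Delta$ for integer $\Delta$, since rounding up $\Delta\ge32$ increases this expression by less than $3\%$.

Call the set of all edges between two adjacent vertices a *bundle*. The bundles are the edges of a simple graph with degrees at most $\Delta$. For an edge $e$ in bundle $J$ we will set $s_e=\sigma_J\tau_e$, with a pattern $\tau\in\{\pm1\}^J$ and one sign $\sigma_J$.

For each endpoint $x$ of $J$, put $\bar b_{xJ}=\sum_{e\in J}b_{xe}\tau_e$. Call the pattern *unbalanced* if $|\bar b_{xJ}|>\sqrt{6|J|\ln\Delta}$ at either endpoint. By Hoeffding's inequality, at most a fraction $4\Delta^{-3}$ of the patterns are unbalanced.

Colour the bundles greedily with at most $2\Delta$ colours, so that bundles sharing a vertex have different colours. Draw one independent uniform number in $[0,1)$ for each colour. Each bundle lists its patterns with the unbalanced ones first, and uses the number of its colour to select a pattern uniformly from this list. At each vertex the patterns are then independent and uniform. All patterns are balanced except with probability at most $2\Delta\cdot4\Delta^{-3}\le1/\Delta$.

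Given all patterns, draw $\sigma$ by Lemma 7 on the graph of bundles, with
$$B_x=\Big\{\Big|\sum_J\bar b_{xJ}\sigma_J\Big|>\sqrt{38\ln\Delta}\;\|\bar b_x\|_2\Big\}.$$
These events are invariant under negation and have probability at most $2\Delta^{-19}\le\Delta^{-18}$.

To check local uniformity, fix $x$ and an edge $e\notin E_x$ in bundle $J$. Whatever the patterns are, $\sigma$ is uniform on $J$ together with the bundles at $x$. These signs are therefore independent of $\tau$. Since $\tau$ is uniform on $E_x$, so is $s$. Moreover, $s_e=\sigma_J\tau_e$ remains uniform given $\tau$ and the signs of the bundles at $x$. If $E_x=E$, the same argument applies without $e$.

With probability at least $1-2/\Delta$, all patterns are balanced and no $B_x$ occurs. In that case $\|\bar b_x\|_2^2\le6\Delta\ln\Delta$, so every vertex sum is at most $16\sqrt\Delta\ln\Delta$ in absolute value. In all cases it is at most $\Delta$. The expected maximum is thus at most $16\sqrt\Delta\ln\Delta+2\le17\sqrt\Delta\ln\Delta$. ∎

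**Proof of Theorem 5.** Consider the monomials
$$M(p)=p_{ix}\prod_{j\in U}p_{jy},\qquad i\in[n],\quad x,y\in[m],\quad U\subseteq[n]\setminus\{i\}.$$
The value $M(p)$ is the probability under $P_p$ that $a_i=x$ and $U\subseteq S_y$. By inclusion–exclusion, these probabilities determine the distribution of $(a_i,S_y)$.

Call a random change of profile *faithful* if it preserves every such monomial in expectation. A sequence of faithful changes that ends in a $0/1$ profile yields a twin. Changing the players' rows independently, each without bias, is faithful because each monomial is affine in every row. Throughout, $p'$ denotes the current profile and $D=\max_x|\ell_x(p')-\ell_x(p)|$.

*Initial step.* Let $k_0=\lceil\log_2n\rceil$. Row $i$ lies in the polytope of probability vectors whose entry $x$ is between $p_{ix}$ rounded down and rounded up to a multiple of $2^{-k_0}$. At a vertex of this polytope, all entries but at most one are at a bound. Since the entries sum to $1$, all are multiples of $2^{-k_0}$. Replace each row independently by a random vertex with the same mean. This is faithful, and afterwards $D\le nw2^{-k_0}\le w$.

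*Halving steps.* For $r\ge0$, let class $r$ consist of the players with weight in $(2^{-r-1}w,\,2^{-r}w]$. For each nonempty class $r$, and for $k=k_0,\dots,1$, we perform the following step. It starts with all rows of the class being multiples of $2^{-k}$.

For each player $i$ of the class, the number of resources $x$ with $2^kp'_{ix}$ odd is even. Pair these resources arbitrarily. Each pair $(x,y)$ becomes an edge $e$, owned by $i$, of a multigraph on the resources. Given signs $s$, add $2^{-k}s_e$ to $p'_{ix}$ and subtract it from $p'_{iy}$. The result is a profile in which the rows of the class are multiples of $2^{-(k-1)}$.

After this change, a monomial $p'_{ix}\prod_{j\in U}p'_{jy}$ depends only on the signs of $E_y$ and of at most one further edge, the one owned by $i$ at $x$. Its expectation is thus the same for locally uniform signs as for independent signs. Independent signs change the rows independently and without bias. Hence every locally uniform $s$ gives a faithful step.

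Put $\delta=2^{-r-k}w$. The step changes $\ell_x(p')$ by $\delta\sum_{e\in E_x}b_{xe}s_e$, where $b_{xe}=\pm2^rw_i/w\in[-1,1]$ and $i$ owns $e$. The edges at $x$ have distinct owners, and each owner contributes more than $\delta/2$ to $\ell_x(p')\le T+D$. So the degrees are at most $\Delta:=16(T+D)/\delta$, and
$$\Delta\ge\Delta_{r,k}:=2^{r+k+4}\,T/w\ge32.$$

Choose $s$ by Lemma 8. Conditional on the past, the expected increase of $D$ is at most
$$20\,\delta\sqrt\Delta\ln\Delta=320\,(T+D)\frac{\ln\Delta}{\sqrt\Delta}\le\theta_{r,k}\,(T+D),\qquad\theta_{r,k}:=320\,\frac{\ln\Delta_{r,k}}{\sqrt{\Delta_{r,k}}}.$$
Here we used that $\ln u/\sqrt u$ is decreasing for $u\ge8$. Each step therefore multiplies $\mathbb E[T+D]$ by at most $1+\theta_{r,k}$.

*Summing the errors.* We have
$$\theta:=\sum_{r\ge0}\sum_{k\ge1}\theta_{r,k}=O\Big(\sqrt{w/T}\,\ln\frac{2T}w\Big),$$
which is bounded by an absolute constant because $T\ge w$. After all steps the profile is an assignment, and $\mathbb E[T+D]\le(T+w)\exp(\theta)$. Hence
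$$\mathbb E\,D\le w+2T(\exp(\theta)-1)=O(w+T\theta)=O\Big(\sqrt{Tw}\,\ln\frac{2T}w\Big).\qquad∎$$

**Proof of Corollary 6.** The expected cost of player $i$ on resource $y$ is $\ell_y(p)+(1-p_{iy})w_i$. Its average over $y$ is $W/m+(1-\frac1m)w_i$. If $p_{ix}>0$, then $x$ minimizes this cost, so $\ell_x(p)\le\mathrm{OPT}+w$. Resources that nobody uses have expected load $0$. Apply Theorem 5 with $T=\mathrm{OPT}+w\le2\,\mathrm{OPT}$, and then Proposition 3(1). ∎

### A.3 Explicit Lotteries

We use an estimate familiar from [22]. For a non-increasing, nonnegative sequence $(u_j)$ with finite sum,
$$\sum_{g\ge0}u_{gm+1}\le\Big(1-\frac1m\Big)u_1+\frac1m\sum_ju_j.\tag{7}$$
It follows by summing $m\,u_{gm+1}\le u_{(g-1)m+2}+\dots+u_{gm+1}$ over $g\ge1$.

**Proof of Theorem 9.** We have $k\lfloor m/k\rfloor\ge m-k+1$ and $\beta_k/\beta_{k-1}=\frac{m-k+1}{k(m-1)}$. Therefore
$$\pi_k\le\frac m{m-1}\,\beta_{k-1}\qquad(2\le k\le m).\tag{8}$$
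Also $\beta_0+\beta_m\ge1/m$: equality holds for $m=2,3$, and $\beta_0\ge1/4$ for $m\ge4$. Thus $\sum_{k\ge2}\pi_k\le\frac m{m-1}(1-\beta_0-\beta_m)\le1$, and $\pi$ is a distribution. Its entries are rationals of size polynomial in $m$, which gives the running time.

Fix a coalition and a resource $y$. For $k\ge2$, the resource receives exactly $k$ members with probability $\pi_k\lfloor m/k\rfloor/m=\beta_k$. The expected number it receives is $1=\sum_kk\beta_k$. So it receives one member with probability $\beta_1$, and none with probability $\beta_0$.

By symmetry, all sets of members of a given size are equally likely. Hence the members join $y$ independently with probability $1/m$. Coalitions are independent, so $S_y$ has the required distribution. Given $S_y$, a player outside $S_y$ is uniform on the other resources, because the lottery is invariant under permuting resources. Thus $(a_i,S_y)$ has the required distribution too. ∎

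**Proof of Theorem 10.** Robust fairness and credibility follow from Theorem 9 and Proposition 3(2). By (8),
$$\mathbb E\,K=1+\sum_{k\ge2}(k-1)\pi_k\le1+\frac m{m-1}.$$
A coalition adds at most $K$ times its largest weight to any resource. By (7), the expected makespan is at most
$$\mathbb E\,K\cdot\Big(\Big(1-\frac1m\Big)w+\frac Wm\Big)\le\frac{2m-1}{m-1}\cdot\frac{2m-1}m\,\mathrm{OPT}=\Big(4+\frac1{m(m-1)}\Big)\mathrm{OPT}.\qquad∎$$

**Proof of Theorem 11.** Fix $i\ne j$, and let $h\ge1$ be the least value of $L$ for which they share a block. They share a resource if $L\ge h$, use different resources if $L=h-1$, and are placed independently if $L<h-1$. Hence
$$\Pr[a_i=a_j]=m^{-h}+\frac{1-m^{-(h-1)}}m=\frac1m.$$
By symmetry of the resources, $(a_i,a_j)$ is uniform, and Proposition 3(3) applies.

Let $X^l_1\ge X^l_2\ge\cdots$ be the weights of the blocks when $L=l$, padded with zeros. The first coalition has total weight $X_1^{l+1}$. Applying (7) to the remaining blocks, the makespan given $L=l$ is at most
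$$\sum_{g\ge0}X^l_{gm+1}\le X_1^l+\Big(1-\frac1m\Big)X^l_{m+1}+\frac{W-X_1^{l+1}}m.$$

If block $m+1$ is nonempty, its heaviest player has rank $m^{l+1}+1$. Every assignment puts at least $m^l+1$ of the players up to this rank on one resource. So $X^l_{m+1}\le m^l\,\mathrm{OPT}/(m^l+1)$.

When we average over $L$, the terms $X_1^l$ telescope. The expected makespan is therefore at most
$$\Big(1-\frac1m\Big)w+\frac Wm+\Big(1-\frac1m\Big)^2\sum_{l\ge0}\frac{\mathrm{OPT}}{m^l+1}.$$
The first two terms total at most $(2-\frac1m)\mathrm{OPT}$. The last is at most $(1-\frac1m)^2(\frac12+\frac1{m-1})\mathrm{OPT}=\frac{m^2-1}{2m^2}\mathrm{OPT}<\frac12\mathrm{OPT}$. ∎

### A.4 Unattainable Guarantees

**Proof of Theorem 12.** Let $N$ be a large multiple of $m-1$. Take $N$ unit players and one heavy player $j$ of weight $N/(m-1)$, so that $\mathrm{OPT}=N/(m-1)$. Let $F$ be the fraction of unit players who do not share the resource of $j$.

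Sum $OE$ over the unit players $i$. By the Cauchy–Schwarz inequality, the left side is
$$\mathbb E\sum_{x\ne a_j}|S_x|(|S_x|-1)\ge\frac{N^2\,\mathbb E[F^2]}{m-1}-N.$$
The right side is $N^2\,\mathbb E[F(1-F)]$. With Jensen's inequality, this gives
$$\frac m{m-1}(\mathbb EF)^2\le\mathbb EF+\frac1N.$$
So $\mathbb EF\le1-\frac1m+o(1)$ as $N\to\infty$. The expected load on the resource of $j$ is at least $\frac N{m-1}+\frac Nm-o(N)=(2-\frac1m-o(1))\mathrm{OPT}$. ∎

**Proof of Theorem 13.** (1) Take $n$ unit players, two resources and the uniform profile, so that $T=n/2$. In every twin, $v_1$ is binomial with parameters $n$ and $\frac12$. The expected makespan is $T+\mathbb E|v_1-T|=T+\Omega(\sqrt T)$.

(2) In every twin, $S_1=[n]$ with probability $m^{-n}$.

(3) Here $\mathrm{OPT}=1$. For $1\le k\le m$, let $X$ count the resources with load at least $k$. Each resource is counted with probability at least $\beta_k\ge k^{-k}/3$. Under independent choices these events are pairwise negatively correlated [8], and by assumption their pairwise probabilities are unchanged. Hence $\operatorname{Var}X\le\mathbb EX$. Chebyshev's inequality gives $\Pr[X=0]\le3k^k/m$, which is at most $\frac12$ for some $k=\Omega(\log m/\log\log m)$.

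(4) Let $r=m-1\ge2$. Give each slow resource its own group of $r$ unit players. Each player chooses their own slow resource with probability $1/r$, and the fast resource otherwise. Let the fast resource have speed
$$\frac{1+(r^2-1)(1-1/r)}{2-1/r}\ge\frac{r^2}4.$$
A player's expected cost is $2-1/r$ on both resources that they use, and $2$ on every other. So the profile is an equilibrium. Placing everybody on the fast resource shows that $\mathrm{OPT}\le4$.

In a twin, each player uses only their own slow resource or the fast one. The users of the fast resource therefore determine the whole assignment, and the only twin is the independent lottery. Its slow resources have independent binomial loads with parameters $r$ and $1/r$. By the estimate in (3), their expected maximum is $\Omega(\log r/\log\log r)$. ∎
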